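# The worst-case number of geodesic and parabolic descent moves for nonlinear least squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many moves a descent algorithm needs to reach an ε-stationary point of a least squares problem, when no move may pass the first stationary point of the residual along its curve. Directions and steps may be chosen with complete knowledge of the problem. If the output set has curvature at most $1/R$ and the initial residual is at least $2R$, Chavent's geodesic Gauss-Newton algorithm with maximum curvature step reaches the order $\varepsilon^{-2}$, and no choice of geodesics or of polynomial curves of bounded degree improves it in the worst case. If the model has a uniformly injective Jacobian, at least two parameters and $m+1$ bounded derivatives, the worst case for geodesic moves has the exact order $\varepsilon^{-1-1/\min(m,3)}$. For $m\le3$, polynomial curves of fixed degree do no better. For $m\ge4$ and a fixed number of parameters, parabolas do strictly better: $O(\varepsilon^{-6/5-2/(5m)})$ moves always suffice. The upper bounds for smooth models count moves, not the work needed to find them.

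**Key-words:** least squares, line search, geodesic, curvature, worst-case complexity, semialgebraic parametrization.

## 1 Introduction

We study the problem

$$\text{minimize } f(x)=\tfrac12\|F(x)\|^2 \text{ over } \mathbb R^n, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^q$ is smooth and has an injective Jacobian $J$. In the algorithms of Chavent [6], each iteration follows a curve $g:[0,1]\to\mathbb R^n$ without passing the first stationary point of the residual:

$$(f\circ g)'<0 \text{ on } [0,1). \tag{2}$$

We call such a curve a *descent move*. With $\Gamma=(J^TJ)^{-1}J^TF''$, three kinds of curves appear in [6]:

- straight lines, $g(\alpha)=x+\alpha y$;
- geodesics, which solve $g''+\Gamma(g)(g',g')=0$;
- approximate geodesics, $g(\alpha)=x+\alpha y-\frac{\alpha^2}{2}\Gamma(x)(y,y)$.

We call these *classical* moves. A move has *degree $d$* if its coordinates are polynomials of degree at most $d$.

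It is shown in [6] that the maximum curvature step along a geodesic optimizes the residual which a curvature bound guarantees after one move. We ask how far a whole sequence of moves can be improved. A point is *ε-stationary* if $\|\nabla f\|\le\varepsilon$. We count the least number of consecutive descent moves leading from $x^0$ to such a point. The class $\mathcal F_m(n,L)$ consists of the pairs $(F,x^0)$, with $q$ arbitrary, such that for all $x,v$

$$\|J(x)v\|\ge\|v\|,\qquad \|F^{(j)}(x)\|\le L\quad(1\le j\le m+1),\qquad \|F(x^0)\|\le L. \tag{3}$$

For fixed $n\ge2$ and large $L$, we obtain the following exponents of $1/\varepsilon$ for the worst case over this class.

| Moves | $m=1$ | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|---|
| classical | $2$ | $3/2$ | $4/3$ | $4/3$ |
| degree $d\ge2$ | $2$ | $3/2$ | $4/3$ | between $1+\frac1{\min(m,4d-1)}$ and $1+\frac1m+\frac{m-3}{m(2d+1)}<\frac43$ |

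So geodesics are as good as all polynomial curves of fixed degree if and only if $m\le3$.

Section 2 shows that one well chosen ray gives either a large decrease or an almost stationary point. Section 3 builds two examples. The first also shows that the algorithm of [6] is optimal when only a curvature bound is available and the residual is large. Section 4 settles the classical moves. Section 5 shows that parabolas beat them in the worst case, with no hypothesis on the shape of the valleys or on the Hessian.

The closest earlier work known to us is Jarre's [8]. For one quartic function, he proved that piecewise linear descent paths need a number of segments exponential in $n$. Here $n$ is fixed, the parameter is $\varepsilon$, and the moves may be curved. Slow examples are known for particular directions, such as steepest descent with exact searches [5]. The oracle lower bounds of [4], and of [12] for Gauss-Newton methods, hide information in a high-dimensional space. Ours hold with two parameters and hide nothing.

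High-order regularization needs $O(\varepsilon^{-1-1/m})$ evaluations [3], but its steps need not satisfy (2). Our results show that for $m\ge4$ no algorithm using classical descent moves can match it. Geodesic corrections of second and higher order are developed in [11, 9].

Throughout, $\varepsilon$ is small enough, in terms of the fixed parameters, and "osc" means maximum minus minimum.

## 2 The best ray from a given point

We minimize a regularized objective, as in [10], but only over the points which one descent move can reach.

**Proposition 2.1** *Let $\phi$ be smooth near the ball $\|v\|\le h$, with $\nabla\phi(0)\ne0$. Let $A>0$, and suppose that for every unit vector $e$ the third derivative of $t\mapsto\phi(te)$ has oscillation at most $A$ on $[-h,h]$. Then there is a $v$ in the ball such that $\frac{d}{d\alpha}\phi(\alpha v)<0$ on $[0,1]$, and either*

$$\phi(0)-\phi(v)\ge Ah^3/7, \tag{4}$$

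*or*

$$\|\nabla\phi(v)\|\le Ah^2,\qquad \phi''(v)\succeq-2Ah\,I,\qquad \phi(0)-\phi(v)\ge\tfrac12\|v\|\,\|\nabla\phi(v)\|. \tag{5}$$

**Proof:** Let $V$ be the set of $v$ in the ball with $\langle\nabla\phi(\alpha v),v\rangle<0$ for all $\alpha\in[0,1]$. Set

$$w(t)=A(ht^2-t^3/3),\qquad \Phi(v)=\phi(v)+w(\|v\|),$$

and let $v$ minimize $\Phi$ on the closure $\overline V$. Since $w'(0)=0$ and $\nabla\phi(0)\neq0$, we have $\Phi(v)<\Phi(0)$. So $v=\ell e$ with $\ell>0$ and $\|e\|=1$. The function $\psi(t)=\phi(te)$ satisfies $\psi'\le0$ on $[0,\ell]$.

If $\ell=h$, the decrease exceeds $w(h)=2Ah^3/3$, and a nearby point of $V$ satisfies (4).

Let now $\ell<h$, and put $\chi=\psi'+w'$. As $\overline V$ is star-shaped, $\chi(\ell)\le0$, so $\psi'(\ell)<0$. The vectors of $V$ close to $v$ can therefore be lengthened by a fixed factor without leaving $V$. Hence $\overline V$ contains $te$ for $t$ slightly larger than $\ell$, and

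$$\chi(\ell)=0,\qquad \chi'(\ell)\ge0. \tag{6}$$

Suppose first that $\psi'<0$ on $[0,\ell]$. Then $v$ is interior to $V$ and is a local minimizer of $\Phi$. So $\|\nabla\phi(v)\|=w'(\ell)\le Ah^2$. The Hessian of $w(\|\cdot\|)$ has eigenvalues $w''(\ell)$ and $w'(\ell)/\ell$, both at most $2Ah$. Finally $w(\ell)\ge\ell w'(\ell)/2$, because $w'$ is concave. This proves (5).

Otherwise $\psi'(t_1)=0$ for some $t_1\in[0,\ell)$, so $\chi(t_1)\ge0$. By (6) and Taylor's formula at $\ell$, we have $\chi''\ge0$ somewhere, that is, $\psi'''\ge2A$ somewhere. Hence $\psi'''\ge A$ on all of $[-h,h]$.

The convex function $\psi'$ satisfies $\psi'(t_1)=0>\psi'(\ell)$. So $\psi''(t_1)<0$, and $\psi'>0$ to the left of $t_1$. This forces $t_1=0$, and then $\psi'(-t)\ge At^2/2$. The opposite ray thus gives

$$\phi(0)-\phi(-he)\ge Ah^3/6.$$

Tilt $-e$ slightly toward $-\nabla\phi(0)$. Along the new ray the first derivative is negative at $0$, and the second derivative stays negative on a fixed interval near $0$. On the rest of $[0,h]$ the first derivative stays negative by compactness. The end of this ray lies in $V$ and satisfies (4). ■

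## 3 Two examples

In this section we use only that $f$ is nonincreasing along the moves.

### 3.1 From a function to a least squares problem

To a smooth $H:\mathbb R^2\to\mathbb R$ we associate, with $a=11/10$,

$$F_H(x)=\Big(a\cos\tfrac{x_1}a,\ a\sin\tfrac{x_1}a,\ \dots,\ a\cos\tfrac{x_n}a,\ a\sin\tfrac{x_n}a,\ H(x_1,x_2)\Big).$$

Then

$$f=\tfrac12(na^2+H^2),\qquad J^TJ=I+\nabla H\nabla H^T,\qquad \Gamma(y,y)=\frac{H''(y,y)}{1+\|\nabla H\|^2}\,\nabla H. \tag{7}$$

As long as $H>0$, it is nonincreasing along descent moves. The projection of a move on the first two coordinates is a move of the same kind for $n=2$. We may therefore argue in the plane.

Let $\kappa=\sup\|\nabla H\|\cdot\sup\|H''\|$. By (7), geodesics are plane curves of curvature at most $\kappa$. An approximate geodesic with unit initial velocity has speed at least $1/2$ up to time $1/(2\kappa)$. Hence:

$$\text{a classical move has curvature at most }4\kappa\text{ on its first }1/(4\kappa)\text{ units of length.} \tag{8}$$

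### 3.2 A rough slope

Define on $\mathbb R^2$

$$Y(\xi)=\xi_2+10\sin\xi_1,\qquad X(\xi)=\xi_1+10\sin Y(\xi).$$

The derivatives of $X$ of each order $j\geq1$ are bounded. As $\det(\nabla X,\nabla Y)=1$ and $\|\nabla Y\|<11$, we have $\|\nabla X\|>1/11$.

**Proposition 3.1** *Let $X$ be nondecreasing along a plane curve. If the curve has degree $d$, then $X$ increases by at most $33d$. If the curve has curvature at most $10^{-3}$, then $X$ increases by at most $33$.*

**Proof:** Consider an arc which crosses a strip $|\xi_1-\pi/2-2i\pi|\le\pi$, $i\in\mathbb Z$, from left to right and stays inside it. On this arc $\operatorname{osc}Y<3\pi$. Otherwise $\sin Y$ would equal $1$ at some time and $-1$ later, and $X$ would fall by at least $20-2\pi$.

Since $\xi_2=Y-10\sin\xi_1$, the coordinate $\xi_2$ falls by more than $10$ between the left side and the middle line. It then rises by more than $10$ before the right side. Moreover the arc lies in a box of size $2\pi\times30$.

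So $\xi_2$ has a local minimum inside each crossing, and a curve of degree $d$ makes at most $d-1$ crossings. An arc of curvature at most $10^{-3}$ in this box has length below $40$, and its tangent turns by less than $0.04$. It cannot fall and rise as described, so it makes no crossing.

With at most $d-1$ crossings, $\xi_1$ increases by less than $2\pi(d+1)$. Then $X$ increases by less than $2\pi(d+1)+20\le33d$. ■

We now take

$$H(x)=H_0-\eta\rho\,X(x/\rho),\qquad x^0=0. \tag{9}$$

In the variable $\xi=x/\rho$, geodesics have curvature at most $\rho\kappa=O(\eta^2)$. So for small $\eta$, and while $H>0$:

$$\text{a descent move, geodesic or of degree }d,\text{ lowers }H\text{ by at most }33d\,\eta\rho. \tag{10}$$

Approximate geodesics are covered by $d=2$.

**Proposition 3.2** *Let $n\ge2$, $m\ge1$ and $L\ge L_0(m,n)$. Some problem of $\mathcal F_m(n,L)$ requires at least $\varepsilon^{-1-1/m}/(396\,d)$ descent moves, if each of them is geodesic or of degree $d$.*

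**Proof:** Take $H_0=2$, $\eta=12\varepsilon$ and $\rho=\varepsilon^{1/m}$ in (9). The derivatives of $H$ of order $j\le m+1$ are $O(\varepsilon\rho^{1-j})=O(1)$, so (3) holds. While $H\ge1$ we have $\|\nabla f\|=H\|\nabla H\|>\varepsilon$. Conclude by (10). ■

We turn to the setting of [6]. Say that $F$ has *curvature at most $1/R$* if its geodesics exist for all time and their images by $F$ have curvature at most $1/R$. Let $r=\|F\|$, and let $\gamma$ be the angle between $-F$ and the range of $J$. We use the stopping test

$$\cos\gamma\le\varepsilon\quad\text{or}\quad r\le R, \tag{11}$$

which does not depend on the parametrization.

**Theorem 3.3** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

1. *Let $F$ have curvature at most $1/R$, and let $r_0=\|F(x^0)\|$. The Gauss-Newton algorithm along exact geodesics, with the maximum curvature step computed from this $R$, satisfies (11) after at most $4r_0/(R\varepsilon^2)$ descent moves.*
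2. *For every $r_0\ge2R$ there is an $F:\mathbb R^2\to\mathbb R^5$ of curvature at most $1/R$, with $\|F(x^0)\|=r_0$, on which every sequence of descent moves, geodesic or of degree $d$, needs at least $c\,r_0/(dR\varepsilon^2)$ moves to satisfy (11).*

**Proof:** By [6, Propositions 2.4 and 2.5], the maximum curvature step in the Gauss-Newton direction does not pass the first stationary point. The new residual is at most

$$\bar r_M=\big((R+r\sin\gamma)^2+r^2\cos^2\gamma\big)^{1/2}-R.$$

Hence $(R+r)^2-(R+\bar r_M)^2=2Rr(1-\sin\gamma)\ge Rr\cos^2\gamma$. When (11) fails, this gives $r-\bar r_M\ge R\varepsilon^2/4$, which proves the first part.

For the second part, scale so that $R=1$. In (9) take

$$H_0=(r_0^2-2a^2)^{1/2}\ge0.6\,r_0,\qquad \eta=30\varepsilon,\qquad \rho=11\eta\sup\|X''\|.$$

The acceleration of the image of a geodesic is the normal component of $F''(g',g')$, and $\|g'\|\le\|Jg'\|$. So the curvature is at most $1/a+\sup\|H''\|\le1$.

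We have $r>1$ everywhere. While $r_0/2\le H\le H_0$, formula (7) gives

$$\cos\gamma=\frac Hr\,\frac{\|\nabla H\|}{(1+\|\nabla H\|^2)^{1/2}}>\varepsilon.$$

So $H$ must fall by $r_0/10$, and (10) concludes. ■

**Remark** The maximum curvature step does not profit from more smoothness, whatever the direction and the curve. Its arclength in the data space is at most $r\cos\gamma$, by [6, formula (22)]. For $H=2-2\varepsilon x_1$ and $x^0=0$ this is at most $4\varepsilon$, so each move lowers $H$ by at most $8\varepsilon^2$. At least $\varepsilon^{-2}/8$ moves are needed to reach an ε-stationary point. ■

### 3.3 A curved valley

**Proposition 3.4** *Let $n\ge2$, $m\ge1$ and $L\ge L_0(m,n)$. Some problem of $\mathcal F_m(n,L)$ requires at least $c\,\varepsilon^{-4/3}$ classical descent moves, and at least $c_d\,\varepsilon^{-1-1/(4d-1)}$ descent moves of degree $d$.*

**Proof:** Fix a smooth 4-periodic function $b$ with $0\le b\le2$, $|b'|\le3$, and $b(t)=t^2$ on $[-1,1]$. Fix a smooth $\zeta$ which equals $u^2$ for $|u|\le1$, is at least $1$ elsewhere, and is constant for $|u|\ge2$. Set

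$$u=x_2^2+b(x_1)-4,\qquad H=2+\eta\,\zeta(u)-2\varepsilon x_1,\qquad x^0=(0,2),$$

where $\eta\in(0,1]$ is a small absolute constant. All derivatives of $H$ are bounded independently of $\varepsilon$, so (3) holds.

Follow a sequence of $N$ descent moves as long as $x_1\le T=\eta/(200\varepsilon)$. Then $H\ge2-2\varepsilon T>1$. Since $H\le2$, the path stays in the band

$$B=\{|u|\le1/10,\ x_2>0\}.$$

In $B$, the derivative of $H$ along $(1,-b'/(2x_2))$ is $-2\varepsilon$, and this vector has norm below $2$. So no ε-stationary point is met before $x_1=T$.

The path must therefore cross at least $T/5$ of the strips $|x_1-4i|\le1$. Keep one crossing of each, and cut these crossings at the ends of the moves. This gives at most $N+T$ pieces. With $\lambda=\operatorname{osc}x_1\le2$ on a piece,

$$\sum\lambda\ge2T/5. \tag{12}$$

On a piece, $u=\|x-o\|^2-4$ with $o=(4i,0)$. We claim that

$$\operatorname{osc}u\ge c\lambda^{2d}, \tag{13}$$

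where $d=1$ for classical moves.

*Classical moves.* The band contains no line: a line would have to be horizontal, while $x_2^2\ge3.9$ at $x_1=0$ and $x_2^2\le3.1$ at $x_1=1$. By periodicity and Ascoli's theorem, there is a $\kappa_0\in(0,1/5]$ such that $B$ contains no curve of length $1/\kappa_0$ and curvature at most $\kappa_0$.

Choose $\eta$ so that $4\kappa\le\kappa_0$ for small $\varepsilon$. By (8), every piece then has curvature at most $1/5$. With respect to arclength,

$$u''=2+2\langle x-o,x''\rangle\ge1,$$

so $\operatorname{osc}u\ge\lambda^2/8$.

*Moves of degree $d$.* Parametrize the piece by a polynomial $g$ on $[0,1]$. Some nonconstant coefficient of $g$ has norm at least $\lambda/(2d)$. By equivalence of norms on polynomials, $\|g-o\|\ge3$ somewhere on $[0,C_d/\lambda]$, for a suitable $C_d\ge2$. The polynomial $\|g-o\|^2$ has degree at most $2d$, and oscillation at least $1$ on this interval. Its oscillation on $[0,1]$ is thus at least $c\lambda^{2d}$. This proves (13).

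Now $\operatorname{osc}(u^2)\ge(\operatorname{osc}u)^2/4$, and $H$ is monotone along the piece. So $H$ falls on it by at least $c\eta\lambda^{4d}-2\varepsilon\lambda$. If $\lambda\ge C\varepsilon^{1/(4d-1)}$ with $C$ large, this is at least $10\varepsilon\lambda$.

The total fall is at most $2\varepsilon T$, so these long pieces contribute at most $T/5$ to (12). The short pieces contribute at least $T/5$. Hence $N+T\ge cT\varepsilon^{-1/(4d-1)}$. ■

## 4 The number of geodesic moves

**Theorem 4.1** *Let $m\ge1$, $n\ge2$ and $L\ge L_0(m,n)$. For each of the three kinds of classical moves, the worst-case number of descent moves over $\mathcal F_m(n,L)$ lies between*

$$c\,\varepsilon^{-1-1/\min(m,3)}\quad\text{and}\quad C\,\varepsilon^{-1-1/\min(m,3)}.$$

*The constant $C$ depends only on $L$. The lower bound also holds when the three kinds are mixed.*

**Proof:** The lower bound follows from Propositions 3.2 and 3.4. For the upper bound we may suppose $m\le3$.

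Let $f(x)\le f(x^0)$ and $\|\nabla f(x)\|>\varepsilon$. The moves of the chosen kind from $x$ have the form $\alpha\mapsto E(\alpha v)$. Here $E(v)$ is $x+v$, or $x+v-\frac12\Gamma(x)(v,v)$, or the exponential map at $x$. Put $\phi=f\circ E$.

By (3), the derivatives of $\Gamma$ of order at most $m-1$ are bounded in terms of $L$. Differentiating the geodesic equation, we find $\Lambda$ and $h_*$, depending only on $L$, such that on the ball of radius $h_*$:

- the derivatives of $t\mapsto\phi(te)$ of orders $1$ to $m+1$ are bounded by $\Lambda$, for $\|e\|=1$;
- if $m\ge2$, then $\|E'(v)-I\|\le1/2$, so that $\|\nabla f(E(v))\|\le2\|\nabla\phi(v)\|$.

If $m=1$, take $v$ of length $\varepsilon/(2\Lambda)$ in the direction $-\nabla f(x)$. This is a descent move, and it lowers $f$ by at least $\varepsilon^2/(4\Lambda)$.

If $m=2$ or $3$, apply Proposition 2.1 with $A=2\Lambda h^{m-2}$, where $h$ is defined by $2\Lambda h^m=\varepsilon/2$. One descent move then either reaches an ε-stationary point or lowers $f$ by $\varepsilon h/14$.

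Since $0\le f\le L^2/2$ along the sequence, the bound follows. ■

## 5 The number of polynomial moves

In this section $m\ge4$ and $d\ge2$. Constants $C$ depend only on $n,m,d,L$. Constants with a subscript $K$ depend also on a number $K\ge2$, chosen at the end. Let $\Lambda$ bound the derivatives of $f$ of orders $1$ to $m+1$ within distance $2$ of $\{f\le f(x^0)\}$. Put

$$\bar\varepsilon=\varepsilon/7,\qquad h_0=(\varepsilon/2\Lambda)^{1/3}.$$

Straight moves are sure to make progress at the scale $h_0$. We shall work at the larger scale $\varepsilon^{1/m}$, where $f$ is still close to a polynomial.

We use the Yomdin–Gromov lemma in its cellular form [2]:

> Let $Z$ be a semialgebraic subset of a cube of $\mathbb R^\ell$, and let $s\ge1$. Then $Z$ is the union of the images of finitely many semialgebraic $C^s$ maps. Each is defined on a product of $\ell$ factors equal to $(0,1)$ or $\{0\}$, and its $i$-th component depends only on the first $i$ variables. The number of maps, their complexity and their derivatives of order at most $s$ are bounded in terms of $s$, the cube and the complexity of $Z$.

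Here complexity means the number and degrees of the defining polynomials. The bounds do not depend on the coefficients.

### 5.1 Moving between almost stationary points

**Proposition 5.1** *Let $f(x)\le f(x^0)$, $h_0<h\le c_K\varepsilon^{1/m}$ with $c_K$ small enough, and $\mu=(h/h_0)^3$. Consider the points $y$ such that*

$$\|y-x\|\le h,\quad 0\le f(x)-f(y)\le\bar\varepsilon h,\quad \|\nabla f(y)\|\le\varepsilon\mu^{1/4},\quad f''(y)\succeq-4\Lambda h^2I. \tag{14}$$

*They are covered by at most $C_0$ sets, called cells, where $C_0$ does not depend on $K$, with the following property. If $y,z$ lie in the same cell and $f(y)-f(z)\ge\bar\varepsilon h/(2K)$, then at most $C_K\mu^{1/(2d+1)}$ descent moves of degree $d$ lead from $y$ to $z$.*

**Proof:** Let $P$ be the Taylor polynomial of degree $m$ of $f$ at $x$. On the ball of radius $2h$ about $x$, for $c_K$ small,

$$|f-P|\le\frac{\bar\varepsilon h}{8K},\qquad \|\nabla(f-P)\|\le Cc_K^m\varepsilon\le\varepsilon,\qquad \|(f-P)''\|\le Ch^2,\qquad \|P^{(4)}\|\le C. \tag{15}$$

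The points (14) thus belong to the compact semialgebraic set $S$ defined by

$$\|y-x\|\le h,\quad |P(y)-P(x)|\le2\bar\varepsilon h,\quad \|\nabla P(y)\|\le2\varepsilon\mu^{1/4},\quad P''(y)\succeq-Ch^2I.$$

We may suppose that $S$ has more than one point. Note that $\mu>1$ and $\varepsilon\mu=2\Lambda h^3$.

*Step 1: $P$ is small on the convex hull $Q$ of $S$.* For a cubic polynomial, a lower bound on the Hessian passes to convex hulls, a fact used in [1]. Here $P''$ is within $Ch^2$ of an affine function, by (15). Hence $P''\succeq-Ch^2I$ on $Q$, with a larger constant.

So $\tilde P=P+Ch^2\|\cdot-x\|^2$ is convex on $Q$, and its gradient is at most $Ch^3$ on $S$. For $y\in S$ and $z\in Q$ this gives $\tilde P(z)\ge\tilde P(y)-Ch^4$. The maximum of $\tilde P$ over $Q$ is attained on $S$. Therefore $\operatorname{osc}_QP\le Ch^4$.

By John's theorem there are affine coordinates on the affine hull of $Q$ in which $Q$ contains the unit ball and lies in the ball of radius $n$. Write $|\cdot|$ for Euclidean and operator norms in these coordinates. Then $\|v\|\le h|v|$. By equivalence of norms on polynomials, the restriction of $P$ to the affine hull satisfies

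$$|P^{(j)}|\le Ch^4\quad(j\ge1)\quad\text{within }|\cdot|\text{-distance }1\text{ of }Q. \tag{16}$$

*Step 2: the cells.* In these coordinates, apply the Yomdin–Gromov lemma with $s=d+1$ to

$$Z=\Big\{\Big(\frac{P(y)-P(x)}{\bar\varepsilon h},\ y\Big):y\in S\Big\}.$$

This set has bounded complexity and lies in a fixed cube. Each map has the form $u\mapsto(T(u_1),\Psi(u))$.

Let $\delta=1/(4K)$. If $u_1$ ranges over $(0,1)$, cut this range into the components of $\{|T'|\ge\delta\}$ and of $\{|T'|<\delta\}$. Their number is bounded independently of $\delta$. The cells are the images by $\Psi$ of the resulting boxes.

Let $y=\Psi(u)$ and $z=\Psi(u')$ be as in the statement, with $u,u'$ in the same box. By (15), $T(u_1)-T(u_1')\ge\delta$. Hence $|T'|\ge\delta$ on this box, and $|u_1-u_1'|\ge\delta/C$. The curve $\sigma(t)=\Psi((1-t)u+tu')$ joins $y$ to $z$ in $S$, and

$$(P\circ\sigma)'\le-\delta^2\bar\varepsilon h/C,\qquad |\sigma^{(j)}|\le C\quad(1\le j\le d+1). \tag{17}$$

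*Step 3: the moves.* Divide $[0,1]$ into $k$ equal intervals. On each, let $g$ be the interpolant of $\sigma$ of degree $d$ at $d+1$ equally spaced nodes, end points included. It takes values in the affine hull of $Q$, and

$$|g-\sigma|\le Ck^{-d-1},\qquad |g'-\sigma'|\le Ck^{-d}.$$

For $k$ large, (15) and (16) apply along $g$.

Let $\omega(t)$ be the derivative of the restriction of $P$ at $\sigma(t)$. Since $\sigma$ lies in $S$, we have $|\omega|\le2\varepsilon h\mu^{1/4}$. By (16) and (17), $|\omega^{(d+1)}|\le Ch^4$. Interpolate $\omega$ at the same nodes, and apply Markov's inequality to the interpolant. This gives

$$|\omega'|\le C\big(k\,\varepsilon h\mu^{1/4}+h^4k^{-d}\big).$$

Expanding $P'(g)$ about $\sigma$ with the help of (16), we find

$$(P\circ g)'-(P\circ\sigma)'=\omega\cdot(g'-\sigma')+\omega'\cdot(g-\sigma)+O(h^4k^{-2d-1}).$$

Also $\|g'\|\le Ch$, and $h^4\le C\varepsilon h\mu$. With (15) and (17) we obtain

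$$(f\circ g)'\le\varepsilon h\Big(-\frac{\delta^2}{C}+C\big(\mu^{1/4}k^{-d}+\mu k^{-2d-1}+c_K^m\big)\Big).$$

Take $k=\lceil C_K\mu^{1/(2d+1)}\rceil$. Since $1/4\le d/(2d+1)$, the right side is negative for $C_K$ large and $c_K$ small. The $k$ arcs are then descent moves. ■

### 5.2 Induction on the scale

**Theorem 5.2** *Let $m\ge4$ and $d\ge2$. Every problem of $\mathcal F_m(n,L)$ has an ε-stationary point which can be reached by at most*

$$C\,\varepsilon^{-\theta},\qquad \theta=1+\frac1m+\frac{m-3}{m(2d+1)}<\frac43,$$

*descent moves of degree $d$, where $C=C(n,m,d,L)$. For parabolas, $\theta=\frac65+\frac2{5m}$.*

**Proof:** We use the order from Ekeland's principle [7]:

$$y\preceq x\iff f(x)-f(y)\ge\bar\varepsilon\,\|x-y\|.$$

Let $M(h)$ be the least number such that, from any $x$ with $f(x)\le f(x^0)$, at most $M(h)$ descent moves of degree $d$ reach the following *goal*: an ε-stationary point, or a point $y\preceq x$ with $f(x)-f(y)\ge\bar\varepsilon h$.

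Proposition 2.1, with radius $h_0$ and $A=2\Lambda h_0$, gives $M(h)\le1$ for $h\le h_0$.

Let $h_0<h\le c_K\varepsilon^{1/m}$, and take the cells of Proposition 5.1 at $x$. Put $h_1=(h_0^3h)^{1/4}\le h$. Starting from $x$, repeat the following round until the goal is reached. At the end of each of its three steps, the current point will precede all earlier such points for $\preceq$.

1. Make the straight move of Proposition 2.1, with radius $h_1$ and $A=2\Lambda h_1$. In case (4), $f$ falls by $\bar\varepsilon h$ over a distance at most $h$, and the goal is reached. In case (5), the new point $y$ is ε-stationary or precedes the old point. If the goal is not reached, then $f(x)-f(y)<\bar\varepsilon h$, and so $\|y-x\|<h$. Since $Ah_1^2=\varepsilon\mu^{1/4}$, the point $y$ satisfies (14). It lies in a cell $\mathcal C$.

2. Let $\beta=\inf\{f(z):z\in\mathcal C,\ z\preceq y\}$. If $f(y)<\beta+3\bar\varepsilon h/(4K)$, stay at $y$. Otherwise choose $z\in\mathcal C$ with $z\preceq y$ and $f(z)<\beta+\bar\varepsilon h/(4K)$, and go to $z$ by Proposition 5.1.

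3. Use at most $M(h/K)$ moves to reach the goal at scale $h/K$ from the current point. Unless an ε-stationary point is found, $f$ is now below $\beta$.

All later points of step 1 precede $y$ and have a value below $\beta$. By definition of $\beta$, none of them lies in $\mathcal C$. So each cell is used at most once, and

$$M(h)\le1+C_0\big(1+C_K\mu^{1/(2d+1)}+M(h/K)\big).$$

As $C_0$ does not depend on $K$, we can now fix $K$ with $K^{3/(2d+1)}\ge2C_0$. Induction on the scale then gives

$$M(h)\le C\,(h/h_0)^{3/(2d+1)}\qquad\text{for } h_0/K<h\le c_K\varepsilon^{1/m}.$$

Take $h=c_K\varepsilon^{1/m}$, which exceeds $h_0$ for small $\varepsilon$ because $m\ge4$. At most $1+f(x^0)/(\bar\varepsilon h)$ successive goals lead to an ε-stationary point. The number of moves is therefore at most

$$C\,\varepsilon^{-1-1/m}\,\big(\varepsilon^{3/m-1}\big)^{1/(2d+1)}=C\varepsilon^{-\theta}.$$

Finally $\theta<1+\frac1m+\frac{m-3}{3m}=\frac43$. ■

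**Corollary 5.3** *Fix $n\ge2$, $m\geq1$, $d\ge2$ and $L\ge L_0(m,n)$. Over $\mathcal F_m(n,L)$, geodesic descent moves and descent moves of degree $d$ have the same worst-case order if $m\le3$. If $m\ge4$, moves of degree $d$ are better by a positive power of $\varepsilon$.*

**Proof:** For $m\le3$, use Proposition 3.2, and Theorem 4.1 for geodesic and for straight moves. For $m\ge4$, compare Theorems 4.1 and 5.2. ■

Propositions 3.2 and 3.4 give the remaining lower bound in the table of section 1.

## 6 Conclusion

Under a curvature bound alone, and for $r_0\ge2R$, the algorithm of [6] is optimal up to a constant factor among descent algorithms that use geodesics or curves of bounded degree. On the smooth classes (3), better directions and steps lower the exponent of geodesic moves from $2$ to $4/3$, and no further. With five bounded derivatives and a fixed number of parameters, parabolas go below $4/3$, provided that their second order term is not tied to the geodesic one.

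We have not determined the exact exponent for $d\ge2$ and $m\ge4$. For parabolas and $m\ge7$ it lies between $8/7$ and $6/5+2/(5m)$. The constant of Theorem 5.2 depends on $n$, and the moves of sections 4 and 5 are shown to exist without a bound on the work needed to compute them.

## References

[1] A. A. Ahmadi, J. Zhang: *Complexity aspects of local minima and related notions*, Adv. Math. 397, 2022.

[2] G. Binyamini, D. Novikov: *The Yomdin-Gromov algebraic lemma revisited*, arXiv:2009.02082, 2020.

[3] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, Ph. L. Toint: *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program. 163, 2017.

[4] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford: *Lower bounds for finding stationary points I*, Math. Program. 184, 2020.

[5] C. Cartis, N. I. M. Gould, Ph. L. Toint: *On the complexity of the steepest-descent with exact linesearches*, Report RAL-TR-2012-015, 2012.

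[6] G. Chavent: *A maximum curvature step and geodesic displacement for nonlinear least squares descent algorithms*, INRIA Research Report 4383, 2002.

[7] I. Ekeland: *On the variational principle*, J. Math. Anal. Appl. 47, 1974.

[8] F. Jarre: *On Nesterov's smooth Chebyshev-Rosenbrock function*, Optim. Methods Softw. 28, 2013.

[9] J. Liu, D. H. Zhang: *Higher-order geometric updates for Levenberg-Marquardt method via Riemann normal coordinates*, arXiv:2607.07623, 2026.

[10] Yu. Nesterov, B. T. Polyak: *Cubic regularization of Newton method and its global performance*, Math. Program. 108, 2006.

[11] M. K. Transtrum, J. P. Sethna: *Geodesic acceleration and the small-curvature approximation for nonlinear least squares*, arXiv:1207.4999, 2012.

[12] N. Yudin, A. Gasnikov: *Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.
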